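# A 4/5 Law for Gradient Subspace Trackers Under Brownian Covariance Drift, and an Order-Optimal Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constant step size subspace algorithms exist to follow a covariance matrix that moves. We compute their tracking error in fixed dimension, for real Gaussian data whose covariance performs a reflected Brownian motion with increments of size $\sigma$. The analysis covers Oja's algorithm and, with equal gains and a re-orthonormalization safeguard, the SNL, SGA, GHA, WSA and OFA rules. For a small step size $\gamma\ge\sigma^{3/2}$, the mean square error of the estimated subspace is asymptotic to $a\gamma+b(\sigma^2/\gamma)^{2/3}$, with the same constants for all these algorithms. The second term is produced by near-crossings of eigenvalues and replaces the classical lag term $\sigma^2/\gamma$. The best small constant step therefore gives an error of order $\sigma^{4/5}$. We then prove that the smallest error attainable by any estimator has order $\sigma\log(1/\sigma)$. Finally, we show that one spare vector and an occasional Rayleigh–Ritz step attain this order, at a cost per sample that is linear in the dimension.

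## 1 Introduction

The step size of an adaptive algorithm is chosen by balancing two errors. A large step $\gamma$ gives a misadjustment of order $\gamma$. A small step gives a lag, which has order $\sigma^2/\gamma$ when the target performs a random walk with increments $\sigma$. The best error is then of order $\sigma$. This rule goes back to the analysis of the LMS algorithm [1] and is developed for general algorithms in [2].

For subspace algorithms, Delmas and Alberge [3] obtained the misadjustment in a stationary environment. Their expression involves $\lambda_i\lambda_j/(\lambda_i-\lambda_j)$, where batch estimation has $\lambda_i\lambda_j/(\lambda_i-\lambda_j)^2$, and they stressed the resemblance. We show that the different power of the gap becomes decisive once the covariance moves. The eigenvalues then approach each other from time to time, and these rare episodes change the exponent of the tracking error.

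Recent analyses of Oja's algorithm, including gap-free ones, concern a fixed covariance [4], [5], [6]. Minimax bounds for a moving covariance are given in [7], where the gap stays above a fixed level. That assumption excludes the effect studied here. The frequency of small gaps is governed by the codimension count of von Neumann and Wigner [8]. The closest idea known to us is Wilkinson's observation [9] that avoided crossings produce anomalous exponents in slowly driven quantum systems. Spare vectors are a classical device in simultaneous iteration [10], and have been used for noisy power iterations with a fixed matrix [11].

Section 2 describes the algorithms and the drift model. Section 3 states and discusses the results, and the appendices contain the proofs.

The following notation is used. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $P^\perp=I-P$. For a symmetric $n\times n$ matrix $R$, the eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$ and the gaps are $g_k=\lambda_k-\lambda_{k+1}$. The projector on the first $k$ eigenvectors is $Q_k(R)$, with $Q_0=0$. The dimension $n$ and the rank $1\le r<n$ are fixed, and $s=g_r$. Positive constants $c,C$ may depend on $n$, $r$ and on the constants $C_0,\lambda_\pm$ introduced below, but not on $\gamma$, $\sigma$ or $t$.

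## 2 Review of the algorithms and of the model under study

### 2.1 General structure

Put $F(S,P)=SP+PS-2PSP$. A *gradient tracker* with step $\gamma$ is a sequence of rank $r$ orthogonal projectors $P_t$, computed from $x_1,\dots,x_t$ and an arbitrary fixed initial state, such that

$$\|P_t-P_{t-1}-\gamma F(x_tx_t^T,P_{t-1})\|\le C_0\gamma^2(1+\|x_t\|^2)^2. \tag{2.1}$$

The SNL, SGA, GHA and WSA rules reviewed in [3], with equal gains on all columns, have the form

$$W_t=W_{t-1}+\gamma\,(x_tx_t^TW_{t-1}-W_{t-1}L_t), \tag{2.2}$$

where $\|L_t\|\le C(1+\|x_t\|^2)$ for bounded $W_{t-1}$. We add a safeguard: whenever a singular value of $W_t$ leaves $[1/2,2]$, apply Gram–Schmidt orthonormalization, completing the basis if rank is lost.

The projector on the span of $W_t$ then satisfies (2.1). If $\gamma(1+\|x_t\|^2)$ is small, this follows on multiplying (2.2) on the right by $(I-\gamma L_t)^{-1}$. Otherwise (2.1) is trivial. The same argument applies to the orthogonal complement of the span estimated by OFA. It also applies to Oja's algorithm [12], which orthonormalizes $(I+\gamma x_tx_t^T)W_{t-1}$ at every step.

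### 2.2 Drift model

Fix $0<\lambda_-<\lambda_+$, and let $\mathcal K$ be the convex set of symmetric matrices with spectrum in $[\lambda_-,\lambda_+]$. Let $X$ be Brownian motion on symmetric matrices, standard for the Frobenius norm, normally reflected at the boundary of $\mathcal K$ [13]. Started from the uniform law on $\mathcal K$, it is stationary and reversible.

We set $R_t=X(\sigma^2t)$. Given this path, the observations $x_t\sim\mathcal N(0,R_t)$ are independent. The error is

$$\varepsilon_t=\|P_t-Q_r(R_t)\|^2 .$$

We use three standard facts. First, with $u$ ranging over real times,

$$\Pr\Big(\max_{|u-t|\le j}\|R_u-R_t\|>y\ \Big|\ R_t\Big)\le Ce^{-cy^2/(\sigma^2j)}. \tag{2.3}$$

To see this, apply Itô's formula to $(\sigma^2j+\|R_u-R_t\|^2)^{1/2}$. The reflection term is nonpositive by convexity, and reversibility handles the past.

Second, the eigenvalues of $R_t$ have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)$. Hence:

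- The density of $s$ is at most $Cs$, and is asymptotic to $2hs$ as $s\to0$, for a constant $h>0$.
- The joint density of $s$ and $s'=g_{r+1}$ is at most $Css'(s+s')$.
- The probability that $s\le y$, while $g_{r-1}$, $g_{r+1}$ or the distance to $\partial\mathcal K$ is at most $d$, is at most $Cy^2d$.

Conditions on gaps that do not exist are omitted throughout.

Third, the Davis–Kahan inequality [14] gives

$$\|Q_k(R')-Q_k(R)\|\le C\|R'-R\|/g_k(R). \tag{2.4}$$

## 3 Asymptotic performance analysis

### 3.1 A short review of the linearized theory

For given distinct eigenvalues, a formal linearization predicts the mean square error

$$\gamma\sum_{i\le r<j}\frac{\lambda_i\lambda_j}{\lambda_i-\lambda_j}+\frac{\sigma^2}{2\gamma}\sum_{i\le r<j}\frac1{(\lambda_i-\lambda_j)^3}. \tag{3.1}$$

The first sum is that of [3, Eq. (3.66)] with equal gains. Its average

$$a=\mathrm E\sum_{i\le r<j}\frac{\lambda_i\lambda_j}{\lambda_i-\lambda_j}$$

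is finite. The average of the second sum is infinite, because $\int_0 s^{-3}\,s\,ds$ diverges. The lag must therefore come from gaps at which linearization fails. Their size is

$$\ell=(2\sigma^2/\gamma)^{1/3}.$$

We also write $\Lambda=\log(1/\gamma)$.

### 3.2 Error at a given gap

Let $e_k(t)$ be the sum of the squared sines of the $\min(k,r)$ principal angles between the ranges of $P_t$ and $Q_k=Q_k(R_t)$. Thus $e_k=\|P_t^\perp Q_k\|^2$ for $k\le r$, $e_k=\|Q_k^\perp P_t\|^2$ for $k\ge r$, and $\varepsilon_t=2e_r(t)$. The following bound holds from every initial state, saddle points included. It is proved in Appendix A.

**Theorem 1.** *Consider a gradient tracker with $\gamma$ sufficiently small. Let $t\ge\gamma^{-5/2}$, $1\le k<n$ and $g=g_k(R_t)$. On the event $g\ge\ell\sqrt\Lambda$,*

$$\mathrm E[e_k(t)\mid R_t]\le C\Big(\frac\gamma g+\frac{\ell^3}{g^3}\Big). \tag{3.2}$$

*If moreover $g\ge g_0>0$, then $\mathrm E[e_k(t)^2\mid R_t]\le C(g_0)(\gamma^2+\ell^6)$.*

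### 3.3 Local characterization of a near-crossing

Near a crossing, the problem reduces to one without parameters. Let $B$ be a standard planar Brownian motion, and let an angle $\vartheta$ pursue its direction:

$$\dot\vartheta=|B|\sin\psi,\qquad \psi=\arg B-\vartheta. \tag{3.3}$$

Let $f_T^+(z)$ and $f_T^-(z)$ be the maximum and the minimum, over $\vartheta(0)$, of $\mathrm E[1-\cos\psi(T)]$ when $B(0)=z$. They depend only on $|z|$. Put $\kappa_T^\pm=\pi^{-1}\int_{\mathbb R^2}f_T^\pm$. The next theorem is proved in Appendix B.

**Theorem 2.** *The numbers $\kappa_T^\pm$ are finite for $T\ge1$, and converge as $T\to\infty$ to a common limit $\kappa\in(0,\infty)$.*

### 3.4 Mean square tracking error

The main result and its corollary are proved in Appendix C.

**Theorem 3.** *In the model of Section 2.2, every gradient tracker satisfies*

$$\mathrm E\,\varepsilon_t=(1+o(1))\Big[a\gamma+\kappa h\Big(\frac{2\sigma^2}{\gamma}\Big)^{2/3}\Big]\qquad(\gamma\to0). \tag{3.4}$$

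*The convergence is uniform over $0\le\sigma\le\gamma^{2/3}$, over $t\ge\gamma^{-3}$, and over all trackers with a given $C_0$.*

**Corollary 1.** *There is $\gamma_0>0$ such that, for any family of gradient trackers with a given $C_0$, as $\sigma\to0$,*

$$\inf_{0<\gamma\le\gamma_0}\ \limsup_{t\to\infty}\mathrm E\,\varepsilon_t\sim\tfrac52\,a\gamma_*,\qquad \gamma_*=\Big(\frac{2\kappa h}{3a}\Big)^{3/5}(2\sigma^2)^{2/5}. \tag{3.5}$$

*The step $\gamma_*$ attains this value asymptotically. The best step and the best error are both of order $\sigma^{4/5}$.*

### 3.5 The optimal order and an algorithm that attains it

Consider the following *spare vector algorithm*. Run Oja's algorithm with $r+1$ columns and step $\gamma=\sigma$. An orthonormal basis of its span is updated by

$$y=W^Tx,\quad w=\frac{Wy}{\|y\|},\quad \tilde w=w+\gamma\|y\|x,\quad W\leftarrow W+\Big(\frac{\tilde w}{\|\tilde w\|}-w\Big)\frac{y^T}{\|y\|}.$$

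Cut time into blocks of $\lceil1/\sigma\rceil$ samples, and in each block do the following.

1. At the start, store a copy $\bar W$ of $W$.
2. Average $\bar W^Tx_tx_t^T\bar W$ over the block.
3. At the end, multiply the $r$ leading eigenvectors of this small matrix by $\bar W$. Their span is the output during the next block.

The algorithm uses $O(nr)$ memory and $O(nr)$ operations per sample, plus $O(nr^2)$ operations per block. The next theorem is proved in Appendix D.

**Theorem 4.** *In the model of Section 2.2, let $\sigma>0$ be sufficiently small and $t\ge\sigma^{-3}$.*

*(a) Every estimator $\hat P_t$ based on $x_1,\dots,x_t$ satisfies $\mathrm E\|\hat P_t-Q_r(R_t)\|^2\ge c\,\sigma\log(1/\sigma)$.*

*(b) The spare vector algorithm satisfies $\mathrm E\|\hat P_t-Q_r(R_t)\|^2\le C\sigma\log(1/\sigma)$.*

### 3.6 Analysis of the results

First, no rule of the form (2.2) tracks the subspace better than another to leading order. The additional terms found in [3] for GHA, WSA and OFA measure the failure of $WW^T$ to be a projector, and do not affect the span.

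Second, all these rules lose a factor of order $\sigma^{-1/5}/\log(1/\sigma)$ against the optimum. Batch eigendecomposition on blocks of length $1/\sigma$ is order-optimal, by the proof of Theorem 4(b) with $\bar W=I$. The resemblance between adaptive and batch estimation thus disappears in tracking.

Third, the lag consists of rare bursts. The error is of order one during a fraction of time of order $\ell^2$. At the optimal step, these bursts account for three fifths of the mean square error. A spare vector removes this bottleneck because it fails only when three eigenvalues cluster. A cluster of three within a distance $y$ has probability $O(y^5)$, against $y^2$ for a pair.

Finally, the exponent also applies to eigenvectors. In SGA and GHA the first $k$ columns form a gradient tracker for each $k$, and the projector on the $k$th orthonormalized column is the difference of two such trackers. In the range of Theorem 3, the total mean square error of these rank-one projectors is therefore of order $\gamma+\ell^2$.

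## 4 Conclusion

Under Brownian drift of the covariance, the error of constant step gradient trackers follows (3.4), and the classical tuning rule has the wrong exponent. One spare vector restores the optimal order.

The results are for fixed dimension, real Gaussian data and the drift of Section 2.2, and both tunings use the value of $\sigma$. We have not evaluated $\kappa$. Unequal column gains and data-driven step sizes are not covered by Theorem 3, although Theorem 4(a) applies to them.

## A Proof of Theorem 1

Set $\delta=K\gamma/g$, with $K$ a large constant chosen below. We may assume that $\delta$ is smaller than a constant of our choice, depending on $K$, since otherwise the assertions are trivial. Let

$$L=\lceil C_1\Lambda/(\gamma g)\rceil\le t,\qquad D_u=\max_{u\le v\le t}\|R_v-R_t\|,$$

with $C_1$ large. By (2.3) and $g\ge\ell\sqrt\Lambda$, for a small constant $c_1$,

$$\Pr(D_{t-L}>c_1g\mid R_t)\le Ce^{-cg^3/(\ell^3\Lambda)}\le C(\ell/g)^6. \tag{A.1}$$

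We now condition on a covariance path with $D_{t-L}\le c_1g$.

**A reference subspace.** Define projectors backwards in time by

$$\bar Q_t=Q_k(R_t),\qquad \operatorname{range}\bar Q_{u-1}=(I+\gamma R_u)\operatorname{range}\bar Q_u.$$

In the eigenbasis of $R_t$, write the range of $\bar Q_u$ as the graph of a matrix $(Z_{ji})_{i\le k<j}$. While $\|Z\|\le1$, one backward step multiplies $Z_{ji}$ by $(1+\gamma\lambda_j)/(1+\gamma\lambda_i)$ and adds $O(\gamma D_u)$. By induction,

$$|Z_{ji}|\le CD_u/(\lambda_i-\lambda_j),$$

and $\|Z\|\le1$ persists if $c_1$ is small.

Put $D=D_{u-1}$. Let $v$ and $v'$ be unit vectors in the range and the kernel of $\bar Q_{u-1}$. The bound on $Z$ gives

$$v^TR_tv\ge\lambda_k-CD^2/g,\qquad v'^TR_tv'\le\lambda_{k+1}+CD^2/g,\qquad |v^TR_tv'|\le CD.$$

Hence

$$v^TR_uv-v'^TR_uv'\ge g/2,\qquad |v^TR_uv'|\le CD. \tag{A.2}$$

**A Lyapunov function.** Let $V$ and $W$ be orthonormal bases of the ranges of $Q=\bar Q_{u-1}$ and $P=P_{u-1}$. Choose them so that $A=V^TW$ is diagonal, with entries $z_1,\dots,z_m\in[0,1]$, where $m=\min(k,r)$. Define

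$$G_i=\frac1{z_i^2+\delta},\qquad \Gamma=\max_iG_i,\qquad \Phi=\sum_i(1-z_i^2)G_i.$$

If $k\le r$, then $\Phi=(1+\delta)\operatorname{Tr}(AA^T+\delta I)^{-1}-m$. If $k>r$, transpose $A$ in this formula and in the expansion below. At time $t$ we have $e_k\le2\Phi$.

By (2.1), the next bases can be chosen so that $A$ changes by

$$\Delta=\gamma V^TP^\perp x_ux_u^TW-\gamma V^TR_uQ^\perp W+O\big(\gamma^2(1+\|x_u\|^2)^2\big).$$

Write $\mathrm E_u$ for expectation over $x_u$. Then

$$\mathrm E_u\Delta=\gamma(V^TR_uV\,A-A\,W^TR_uW)+O(\gamma^2).$$

The columns of $W$ satisfy $w_i=z_iv_i+\sqrt{1-z_i^2}\,v_i'$ with $v_i'$ in the kernel of $Q$. So (A.2) and Young's inequality give

$$\mathrm E_u\Delta_{ii}\ge\gamma z_i\Big[\frac g4(1-z_i^2)-\frac{CD^2z_i^2}{g}\Big]-C\gamma^2. \tag{A.3}$$

Since $\delta\ge c\gamma$, the event $\|\Delta\|>c\sqrt\delta$ has probability at most $Ce^{-c/\sqrt\gamma}$. Since $\Phi\le C/\gamma$, it contributes $O(\gamma^{10})$ to all the expectations below. Outside this event, the resolvent expansion shows that the trace changes by

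$$-2\sum_iz_iG_i^2\Delta_{ii}+\mathcal Q+O(\Gamma^{5/2}\|\Delta\|^3),$$

where

$$\mathcal Q=-\sum_{i\le m}\sum_jG_i^2\Delta_{ij}^2+\sum_{i,j\le m}G_i^2G_j(z_i\Delta_{ji}+z_j\Delta_{ij})^2.$$

Put $H=\sum_i z_i^2G_i^2$ and $H_1=\sum_i z_i^2(1-z_i^2)G_i^2$. By (A.3), the mean of the first-order term is at most

$$-\gamma gH_1/2+C\gamma D^2/g+C\gamma^2\Gamma^{3/2}. \tag{A.4}$$

We claim that

$$\mathrm E_u\Phi_u\le(1-c\gamma g)\Phi_{u-1}+C\gamma^2+C\gamma D^2/g. \tag{A.5}$$

If all $z_i\ge1/2$, then $\Gamma\le4$ and $H_1\ge c\Phi$, and (A.5) follows from (A.4).

Otherwise let $z_*<1/2$ be the smallest $z_i$. Using $z_j^2G_j-1=-\delta G_j$, $G_j\le1/\delta$ and $z_jG_j\le1/\sqrt\delta$, we obtain

$$\mathcal Q\le-\delta\Gamma^3\Delta_{**}^2+C\|\Delta\|^2\sum_iG_i^2\Big(\frac{z_i^2}\delta+\frac{z_i}{\sqrt\delta}\Big).$$

Since $\|P^\perp v_*\|^2\ge3/4$, the variance of $(v_*^TP^\perp x_u)(w_*^Tx_u)$ is at least $3\lambda_-^2/4$. Thus $\mathrm E_u\Delta_{**}^2\ge c\gamma^2$.

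Now use $z_i/\sqrt\delta\le\eta+z_i^2/(\eta\delta)$, with $\eta$ a small constant, together with $G_i^2\le\Gamma^2\le H/\delta+\delta\Gamma^3$. This yields

$$\mathrm E_u\mathcal Q\le-c\gamma^2\delta\Gamma^3+C\gamma^2H/\delta=\frac{\gamma g}K\big(-c\delta^2\Gamma^3+CH\big),$$

with $c$ and $C$ independent of $K$.

We have $H\le C(H_1+1)$. Considering separately $z_*^2\ge\delta$ and $z_*^2<\delta$, we also have, when $K\delta\le1$,

$$H_1+\delta^2\Gamma^3/K\ge c(1+\Gamma/K).$$

The remaining terms satisfy

$$\gamma D^2/g\le c_1^2\gamma g,\qquad \gamma^2\Gamma^{3/2}+\gamma^3\Gamma^{5/2}\le\frac{\gamma g\Gamma}K\Big(\sqrt\delta+\frac\gamma{\sqrt\delta}\Big).$$

Choose $K$ large, and then $c_1$, $\delta$ and $\gamma$ small. The mean change of $\Phi$ is then at most $-c\gamma g\Gamma/K$. Since $\Phi\le m\Gamma$, this proves (A.5).

Iterate (A.5) over $L$ steps, starting from $\Phi\le C/\gamma$. By (2.3), $\mathrm E[D_{t-j}^2\mid R_t]\le C\sigma^2j$. Averaging over the path and adding (A.1) gives (3.2).

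**Second moment.** Let $g\ge g_0$, and put $\Psi=\Phi^2/(1+\Phi)$. As a function of $\Phi$, it is convex, with first derivative at most $2\min(1,\Phi)$ and second derivative $2(1+\Phi)^{-3}$.

Outside the negligible event above, $1+\Phi$ stays comparable to $\Gamma$, and $\Phi$ changes by $O(\Gamma^{3/2}\|\Delta\|)$. When $\Phi\le1$, it is locally a nonnegative function of the two subspaces with bounded second derivatives. Its change then has mean square $O(\gamma^2\Phi+\gamma^4)$.

Taylor's formula and (A.5) therefore give

$$\mathrm E_u\Psi_u-\Psi_{u-1}\le-c\gamma\Psi_{u-1}+C(\gamma^2+\gamma D^2)\min(1,\Phi_{u-1})+C\gamma^4.$$

Since $\min(1,\Phi)^2\le2\Psi$, the right side is at most $-c\gamma\Psi_{u-1}/2+C\gamma(\gamma+D^2)^2$. Iterate as before, using $\mathrm E[D_{t-j}^4\mid R_t]\le C\sigma^4j^2$ and $e_k^2\le C\Psi$. ∎

## B Proof of Theorem 2

**Finiteness.** Let $\rho=|B(0)|$ be large. Except with probability $Ce^{-c\rho^2}$, the modulus $|B|$ stays in $[\rho/2,2\rho]$ up to time 1. Condition on such a radial path. Then

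$$d\psi=-|B|\sin\psi\,d\theta+d\beta/|B|,$$

where $\beta$ is a standard Brownian motion.

Change time by $|B|\,d\theta$, and put $\alpha=|B|^{-3}$. The variable $y=\cos^2(\psi/2)$ then has drift $2y(1-y)+\alpha(1-2y)/4$ and variance rate $\alpha y(1-y)$. Take $\delta=8\rho^{-3}$, so that $\delta/64\le\alpha\le\delta$. The drift of $\Phi=(1-y)/(y+\delta)$ is at most

$$-\frac{1+\delta}{(y+\delta)^2}\Big[y(1-y)+\frac\alpha4(1-2y)\Big]\le-c\Phi+C\delta.$$

The last inequality is checked separately for $y\le1/4$ and $y>1/4$.

The new time reaches at least $\rho/2$. So $\mathrm E\Phi\le e^{-c\rho}/\delta+C\delta$ at time 1, and $f_1^+(z)\le C(1+|z|)^{-3}$. Hence $\kappa_1^+<\infty$.

Given the radial path, $\psi$ is a nondegenerate diffusion. By continuity in the initial angle, $f_1^-(z)>0$ for $z\ne0$.

The Markov property and the invariance of Lebesgue measure show that $\kappa_T^+$ is nonincreasing and $\kappa_T^-$ is nondecreasing. It remains to prove that their difference vanishes.

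**Loss of memory.** Choose measurable initial angles attaining $f_T^\pm$, and drive both solutions by the same $B$. Put $q^\pm=1-\cos\psi^\pm$. Let $\nu$ be Wiener measure with $B(0)$ distributed according to Lebesgue measure.

Conditioning at time $\theta-1$ gives $\int q^\pm(\theta)\,d\nu\le\pi\kappa_1^+$ for $\theta\ge1$. Conditioning at time $T-1$ gives

$$\int_{|B(T)|>M}q^\pm(T)\,d\nu\le\int_{|z|>M/2}f_1^+(z)\,dz+CM^2e^{-cM^2}.$$

This tends to zero as $M\to\infty$, uniformly in $T$.

Restrict $\nu$ to $\{|B(T)|\le M\}$. This is a finite measure, under which the reversed path is a Brownian motion started uniformly in a disc. Thus $T^{-3/2}\int_0^T|B|$ is bounded away from zero in measure, and $T^{-1/2}\max|B|$ is bounded in measure. Moreover,

$$\Pr\big(|B(T)|\le M\mid B(\theta)\big)\le\min\big(1,\,CM^2/(T-\theta)\big).$$

So the integral of $\int_0^Tq^\pm\,d\theta$ under the restricted measure is $O(\log T)$.

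Equation (3.3) gives

$$\frac d{d\theta}\log\Big|\sin\frac{\vartheta^+-\vartheta^-}2\Big|=-|B|+\frac{|B|}2(q^++q^-).$$

The integral of the right side over $[0,T]$ therefore tends to $-\infty$ in measure. Hence $q^+(T)-q^-(T)\to0$ in measure on $\{|B(T)|\le M\}$. Let $T\to\infty$, and then $M\to\infty$. ∎

## C Proof of Theorem 3 and Corollary 1

The hypothesis $\sigma\le\gamma^{2/3}$ gives $\ell\le2\gamma^{1/9}$. Put $M=\sqrt\Lambda$, and fix a small $s_1>0$. By Theorem 1,

$$\mathrm E[\varepsilon_t;\ M\ell<s(R_t)<s_1]\le C(\gamma s_1+\ell^2/M). \tag{C.1}$$

We treat the two remaining ranges of $s(R_t)$ in turn.

### C.1 Large gaps

Work on the event $s(R_t)\ge s_1$, with constants depending on $s_1$, and in the eigenbasis of $R_t$. Let $Y_u$ be the lower left $(n-r)\times r$ block of $P_u$. Put $\rho_u=\|P_u-Q_r(R_t)\|$ and $d_u=\|R_u-R_t\|$. Expanding (2.1) gives

$$Y_u=\mathcal MY_{u-1}+\gamma\xi_u+\gamma\xi_u'+O\big(\gamma(\rho_{u-1}^2+d_u+\gamma)\big). \tag{C.2}$$

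Here:

- $\mathcal M$ multiplies entry $(j,i)$ by $1-\gamma(\lambda_i-\lambda_j)$.
- $\xi_u$ is the lower left block of $x_ux_u^T-R_u$.
- Given the covariance path, $\xi'_u$ is a martingale difference with conditional second moment $O(\rho_{u-1}^2+\gamma^2)$.

If $s(R_u)\ge s_1/2$, we bound $\rho_u$ by the second assertion of Theorem 1 and (2.4). Otherwise $d_u\ge s_1/4$, so $\rho_u\le Cd_u$. In both cases the $L^2$ norm of $\rho_u^2$ is at most $C(\gamma+\ell^3+\sigma^2(t-u))$.

Iterate (C.2) over $C\Lambda/\gamma$ steps. We find that $Y_t$ differs from $\gamma\sum_u\mathcal M^{t-u}\xi_u$ by $O(\gamma+\ell^{3/2})$ in $L^2$.

Given the path, entry $(j,i)$ of $\xi_u$ has variance $\lambda_i\lambda_j+O(d_u)$. Also $\varepsilon_t=2\|Y_t\|^2+O(\varepsilon_t^2)$. Summing the geometric series gives

$$\mathrm E[\varepsilon_t;\ s\ge s_1]=\gamma\,\mathrm E\Big[\sum_{i\le r<j}\frac{\lambda_i\lambda_j}{\lambda_i-\lambda_j};\ s\ge s_1\Big]+o(\gamma+\ell^2). \tag{C.3}$$

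### C.2 Near-crossings

If $\ell\le\gamma^{3/5}$, then both $\Pr(s\le M\ell)$ and $\ell^2$ are $o(\gamma)$, and there is nothing to prove for this range. Assume $\ell>\gamma^{3/5}$. Fix $T\ge1$, and set

$$L=\lceil T/(\gamma\ell)\rceil,\qquad t_0=t-L,\qquad \bar R=R_{t_0}.$$

Let $\mathcal A_0$ be the event that $s(\bar R)\le2M\ell$ and that $g_{r-1}(\bar R)$, $g_{r+1}(\bar R)$ and the distance from $\bar R$ to $\partial\mathcal K$ are all at least $\Lambda^{-2}$. Let $\mathcal A$ be the part of $\mathcal A_0$ on which $\|R_u-\bar R\|\le M\ell/2$ throughout $[t_0,t]$.

Given either endpoint of the path, the last condition fails with probability at most $C\gamma^{c/T}$, by (2.3). The density bounds of Section 2.2 and (C.1) then give

$$\Pr(\mathcal A)\le C\ell^2\Lambda,\qquad \Pr(\mathcal A_0\setminus\mathcal A)=o(\ell^2),$$

$$\mathrm E[\varepsilon_t;\ s(R_t)\le M\ell]=\mathrm E[\varepsilon_t;\mathcal A]+o(\gamma+\ell^2). \tag{C.4}$$

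Write $Y\prec y$ when $\mathrm E[\|Y\|;\mathcal A]\le\ell^2\gamma^{-o(1)}y$.

**Reduction to a plane.** Let the two columns of $U$ be the eigenvectors $r$ and $r+1$ of $\bar R$, and let $Q_\pm=Q_{r\pm1}(\bar R)$. Define

$$p_u=U^TP_uU,\qquad \tau_u=\|P_u^\perp Q_-\|^2+\|Q_+^\perp P_u\|^2.$$

On $\mathcal A$, the matrix $R_u$ has $s\le3M\ell$ and adjacent gaps at least $\Lambda^{-2}/2$. Theorem 1 with $k=r\pm1$, followed by (2.4), gives $\tau_u\prec\gamma+\ell^2$.

From the definitions,

$$P_u=Q_-+Up_uU^T+O(\sqrt{\tau_u}),\qquad p_u-p_u^2=O(\tau_u),\qquad \operatorname{Tr}p_u=1+O(\tau_u).$$

In particular, $p_u$ is within $O(\tau_u)$ of a rank-one projector.

Let $\bar\lambda$ be the mean of the two selected eigenvalues of $\bar R$. Decompose

$$R_u-\bar\lambda I=R^{\rm out}+S_u,\qquad R^{\rm out}=(\bar R-\bar\lambda I)(I-UU^T).$$

On $\mathcal A$ we have $\|S_u\|\le CM\ell$. Since $R^{\rm out}U=0$,

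$$U^TF(R^{\rm out},P_u)U=-2U^TP_uR^{\rm out}P_uU=O(\tau_u).$$

Also $F(I,P_u)=0$. With $N_u=U^TS_uU$, equation (2.1) therefore becomes

$$p_u=p_{u-1}+\gamma F(N_u,p_{u-1})+\gamma\zeta_u+O\big(\gamma\tau_{u-1}+\gamma M\ell\sqrt{\tau_{u-1}}+\gamma^2\big). \tag{C.5}$$

Given the covariance path, $\zeta_u$ is a martingale difference with bounded second moment.

**The limiting equation.** On $\mathcal A$ the covariance does not touch the boundary, so it coincides with its driving Brownian motion. In the time $\theta=\gamma\ell(u-t_0)$, the process

$$B=\ell^{-1}(N_{11}-N_{22},\,2N_{12})$$

is thus a standard planar Brownian motion, started at $(s(\bar R)/\ell,0)$. For the projector $p$ on $(\cos(\vartheta/2),\sin(\vartheta/2))$, the equation $\dot p=F(N/\ell,p)$ is exactly (3.3). Start it from a rank-one projector nearest to $p_{t_0}$.

We compare (C.5) with this solution over the $L$ steps.

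- The initial discrepancy and the sum of the remainders are $\prec\gamma/\ell+\ell+\sqrt\gamma$.
- The largest partial sum of $\gamma\zeta_u$ is $\prec\sqrt{\gamma/\ell}$, by Doob's inequality.
- The error from sampling the Brownian path and discretizing the equation is $\prec\sqrt{\gamma\ell}$.

Each bound is at most a fixed positive power of $\gamma$. The Lipschitz constant of $F(N_u,\cdot)$ is at most $CM\ell$, so Gronwall's lemma multiplies these errors by at most $e^{CTM}=\gamma^{-o(1)}$. Hence $p_t-p(T)\prec\gamma^c$.

It remains to identify the target. The invariant plane of $R_t$ for its eigenvalues $r$ and $r+1$ has an orthonormal basis $U+O(M\ell\Lambda^2)$. In this basis, $R_t-\bar\lambda I$ is represented by $N_t+O(M^2\ell^2\Lambda^4)$. By (2.4),

$$\|Q_r(R_t)-Q_--UQ_1(N_t)U^T\|\le C\min\Big(1,\ M\ell\Lambda^2+\frac{M^2\ell^2\Lambda^4}{g_1(N_t)}\Big).$$

After a uniform rotation, the law of $B(0)$ on $\mathcal A_0$ is at most $C\ell^2$ times Lebesgue measure. The same then holds at later times. Since $g_1(N_t)$ is $\ell$ times the modulus of $B$, the right side is $\prec\gamma^c$.

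The squared distance between $p$ and $Q_1(N)$ equals $1-\cos\psi$. Consequently

$$\mathrm E[\varepsilon_t;\mathcal A]=\mathrm E[1-\cos\psi(T);\mathcal A_0]+o(\ell^2),$$

where on the right $B$ is driven by the unreflected motion.

The increments of $B$ are independent of everything up to time $t_0$. The conditional expectation on the right therefore lies between $f_T^-$ and $f_T^+$, evaluated at modulus $s(\bar R)/\ell$. The density of $s$ is asymptotic to $2hs$, and the other conditions defining $\mathcal A_0$ remove only probability $o(\ell^2)$. Thus

$$(h\kappa_T^--o(1))\,\ell^2\le\mathrm E[\varepsilon_t;\mathcal A]\le(h\kappa_T^++o(1))\,\ell^2. \tag{C.6}$$

Combine (C.1), (C.3), (C.4) and (C.6). Let $\gamma\to0$, and then $s_1\to0$ and $T\to\infty$. Theorem 2 gives (3.4). ∎

### C.3 Proof of Corollary 1

For $\sigma^{3/2}\le\gamma\le\gamma_0$, Theorem 3 applies, and minimizing (3.4) gives (3.5).

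Suppose that $\gamma<\sigma^{3/2}$. Put $L=\lfloor\sigma^{-3/2}\rfloor$ and $\eta^2=\sup_{u\ge t}\mathrm E\varepsilon_u$. Since $F(R,Q_r(R))=0$, the $L^2$ norm of $F(R_u,P_{u-1})$ is at most $C(\eta+\sigma)$. Summing (2.1) over $L$ steps gives

$$\|P_{t+L}-P_t\|_{L^2}\le C\gamma L(\eta+\sigma)+C\gamma\sqrt L+C\gamma^2L\le C\eta+C\sigma^{3/4}.$$

On the other hand, $Q_r$ is smooth with nonzero differential on the interior matrices with simple spectrum. Hence

$$\|Q_r(R_{t+L})-Q_r(R_t)\|_{L^2}\ge c\sigma\sqrt L\ge c\sigma^{1/4}.$$

The triangle inequality gives $\eta^2\ge c\sigma^{1/2}$, which is much larger than $\sigma^{4/5}$. ∎

## D Proof of Theorem 4

Put $m=\lceil1/\sigma\rceil$.

**Part (a).** Condition on everything up to time $t_0=t-m$. Suppose that $\bar R=R_{t_0}$ has its adjacent gaps and its distance to the boundary at least a small constant $d$. Suppose also that $s=s(\bar R)\ge K\sqrt\sigma$, where $K$ is large.

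Let $J=(v_rv_{r+1}^T+v_{r+1}v_r^T)/\sqrt2$, formed from the eigenvectors of $\bar R$. Until it meets the boundary, the covariance equals

$$R_u=\bar R+\Xi_u+\zeta\sqrt\sigma\,\frac{u-t_0}m\,J.$$

Here $\zeta\sim\mathcal N(0,\sigma m)$, and $\Xi$ is independent of $\zeta$. The process $\Xi$ is a Brownian bridge in direction $J$ and a Brownian motion in the orthogonal directions.

Reveal $\Xi$ to the estimator. With probability at least $1/2$, we have $\max\|\Xi_u\|\le K_1\sqrt\sigma$ for a constant $K_1$. For such $\Xi$ and for $\zeta\in[0,2]$, the path stays inside $\mathcal K$.

The differential of $Q_r$ in direction $J$ is

$$\sum_{i\le r<j}\frac{v_i^TJv_j}{\lambda_i-\lambda_j}(v_iv_j^T+v_jv_i^T).$$

If $K$ is large relative to $K_1$, the eigenvectors $r$ and $r+1$ stay close to those of $\bar R$. The inner product of this differential with $J$ is then at least $c/s$. So for $\zeta\in[0,1]$, the targets belonging to $\zeta$ and $\zeta+1$ are at distance at least $c\sqrt\sigma/s$.

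The two prior densities are bounded below. The two laws of the $m$ new observations have Kullback–Leibler divergence at most $Cm\sigma\le C$. The Bretagnolle–Huber inequality [15] states that $\int\min(d\mu,d\mu')\ge\frac12e^{-\mathrm{KL}(\mu,\mu')}$. Hence the conditional risk is at least $c\sigma/s^2$.

On the set of $\bar R$ considered, the density of $s$ is at least $cs$ for small $s$. Integration over $K\sqrt\sigma\le s\le c$ gives $c\sigma\log(1/\sigma)$.

**Part (b).** Consider the block that produced the output at time $t$. Let $\bar R$ be the covariance at its start. Put $Q=Q_r(\bar R)$, $P=\bar W\bar W^T$ and $\varphi=\|P^\perp Q\|$. Let $s,s'$ be the gaps $r$ and $r+1$ of $\bar R$, and put $\bar s=\max(s,s')$.

Apply Theorem 1 to this tracker of rank $r+1$, with $k=r$ or $k=r+1$ according to which gap is larger. In both cases $\varphi^2\le e_k$. Since $\ell^3=2\sigma$,

$$\mathrm E[\varphi^2\mid\bar R]\le C\sigma/\bar s^{\,3}\qquad\text{when }\bar s\ge\ell\sqrt\Lambda. \tag{D.1}$$

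If $r+1=n$, then $\varphi=0$, and the terms below that involve $\bar s$ are absent.

Write the sample covariance of the block as $\bar R+N$. By (2.3),

$$\mathrm E\big[\|N\|^2+\|R_t-\bar R\|^2\ \big|\ \bar R\big]\le C\sigma.$$

The output $\hat P$ maximizes $\operatorname{Tr}((\bar R+N)\hat P)$ among the rank $r$ subprojectors of $P$. One such subprojector $P'$ satisfies $\|P'-Q\|\le C\varphi$. Therefore

$$\frac s2\|\hat P-Q\|^2\le\operatorname{Tr}\bar R(Q-\hat P)\le\operatorname{Tr}\bar R(Q-P')+\operatorname{Tr}N(\hat P-P').$$

The right side is at most $C\varphi^2+\|N\|(\|\hat P-Q\|+C\varphi)$. Hence

$$\|\hat P-Q\|^2\le C\big(\varphi^2/s+\|N\|^2/s^2\big).$$

Together with (2.4) and (D.1), this gives

$$\mathrm E\|\hat P-Q_r(R_t)\|^2\le C\,\mathrm E\min\Big(1,\frac\sigma{s^2}\Big)+C\sigma\,\mathrm E\frac1{s\,\bar s^{\,3}}+C\Pr(\bar s<\ell\sqrt\Lambda).$$

The first term is $O(\sigma\log(1/\sigma))$. By the joint density bound $Css'(s+s')$, the second is $O(\sigma)$ and the third is $O(\ell^5\Lambda^{5/2})=o(\sigma)$. ∎
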